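# A second moment proof of the feasibility theorem for closed form moment matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contreras (2026) determined when a mixture along the columns of a covariance factor can match a mean, a positive definite covariance matrix, and marginal third and fourth moments, assuming that the entrywise third and fourth powers of the factor are nonsingular. We give a shorter proof of the whole theorem. Necessity is one application of the Cauchy–Schwarz inequality to a quadratic, and sufficiency is read from the equality case. The argument needs neither Pearson's inequality nor a moment matrix, and it shows that the optimal distribution is unique. We also reprove the other two theorems of that paper, which concern two assets with either zero skewness or equal kurtoses. With zero skewness, one eigenvalue problem of order two replaces both intermediate value arguments and gives the rotation in closed form.

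## 1. Introduction

A scenario set can be used in a stochastic program only if its weights are probabilities. The generalised unscented transform of Ebeigbe et al. (2025), hereafter GenUT, matches the mean, covariance, and marginal third and fourth moments of $n$ assets with $2n+1$ points along the columns of a covariance factor, but its weights can be negative. The main theorem of Contreras (2026, Theorem 2) settles when any mixture along those columns is valid. Provided the entrywise third and fourth powers of the factor are nonsingular, the targets assign a number $d_i$ to each column, and a valid mixture exists exactly when all $d_i$ are positive and $\sum_i1/d_i\le1$.

For example, take two uncorrelated standardised assets with zero skewness and kurtoses $1$ and $13/4$. The identity factor has $d=(1,13/4)$ and leaves weight $-4/13$ at the mean. Yet the points $\pm(1,2)$, each with probability $1/10$, and $\pm(1,-1/2)$, each with probability $2/5$, match all the targets. Their directions are the eigenvectors of $\begin{pmatrix}0&1\\1&3/2\end{pmatrix}$, and Section 4 shows how to write down this matrix from the targets.

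Our starting point is that $d_i$ is the second moment of a random variable which has mean one and vanishes unless column $i$ is used. Such a variable must be nonzero with probability at least $1/d_i$.

This paper makes two contributions. First, we turn that observation into a complete proof of the main theorem. The original proof is elementary but passes through a separate existence lemma. It derives Pearson's inequality from a determinant, applies it again to a conditional law, and computes the moments of a two point law and of its mixture with an atom. We use one inequality and one quadratic equation.

Second, we shorten the proofs of the two asset theorems (Contreras, 2026, Theorems 7 and 10). The original arguments rely on trigonometric formulas for determinants and moment contributions and, for zero skewness, on a separate root finding argument in each of two cases. We obtain both cases, and the necessity of the condition, from one proposition.

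Section 2 discusses earlier work. Section 3 proves the main theorem, Section 4 treats two assets, and Section 5 concludes. Appendix A contains the remaining proofs.

## 2. Related literature

The closest work is Contreras (2026), to which the statements of Theorems 1, 4, and 5 below are due, and we know of no other proof of them. The points and weights in Theorem 1(c) are those of GenUT. Minnozzi and Sagliano (2026) also note that its centre weight can be negative, and they obtain valid rules by nonlinear programming.

The one dimensional ingredients are classical. The inequality between skewness and kurtosis goes back to Pearson (1916). Wilkins (1944) and Pinelis (2015) prove it through a nonnegative quadratic form, and Pinelis remarks that the resulting determinant inequality is an instance of the Cauchy–Schwarz inequality. The largest atom compatible with given moments is bounded by the Christoffel function (Akhiezer, 1965, Chapter 2), which underlies the probability bounds of Lindsay and Basak (2000) and Portnoy (2015). Our quadratic is, up to scale, the nonconstant part of the extremal polynomial for an atom at the mean, and the way we use it is the standard second moment method. We claim no new inequality. The simplification comes from applying this one directly to the coordinates of the mixture, without normalising any component.

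For two assets we use the simultaneous diagonalisation of two quadratic forms (Horn and Johnson, 2013, Section 7.6), a tool that also yields the nodes of univariate quadrature rules (Blekherman et al., 2018). The identity in Lemma 2(ii) appears, in other variables, in the original proof of the zero skewness theorem. We add the observation that the term squared in it is a diagonal entry of a symmetric matrix with known determinant, so that its value can be chosen in advance.

None of these works is needed to check the proofs, which use only the Cauchy–Schwarz inequality, elementary linear algebra, and continuity.

## 3. Moment matching along the columns of a factor

The targets are a mean $\mu\in\mathbb R^n$, a positive definite covariance matrix $\Sigma$, and vectors $m_3,m_4\in\mathbb R^n$ of marginal central moments. A *factor* is an $n\times n$ matrix $L$ with $LL^\top=\Sigma$. It is nonsingular, its columns are denoted by $L_i$, and its entrywise $k$th power by $L^{\circ k}$.

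### 3.1. Column component distributions

Draw an index $C\in\{0,\dots,n\}$ with probabilities $\pi_0,\dots,\pi_n$. Set $X=\mu$ if $C=0$ and $X=\mu+T_iL_i$ if $C=i\ge1$, where the $T_i$ are independent of $C$ and have mean zero. The law of $X$ is a *column component distribution*. We take the $T_i$ to have finite fourth moments, which is forced for every component of positive probability when $X$ matches the targets.

We work with the coordinates $\xi_i=T_i\mathbf 1_{\{C=i\}}$. At most one of them is nonzero, and

$$
X-\mu=L\xi,\qquad \mathbb E[\xi_i]=0,\qquad \mathbb E[\xi_i^k]=\pi_i\mathbb E[T_i^k]\quad(k=2,3,4).
$$

### 3.2. The feasibility theorem

**Theorem 1** (Contreras, 2026, Theorem 2). *Suppose that the factor $L$ has $L^{\circ3}$ and $L^{\circ4}$ nonsingular. Let $u$ and $w$ solve $L^{\circ3}u=m_3$ and $L^{\circ4}w=m_4$, and put $d_i=w_i-u_i^2$.*

*(a) The targets are matched by a given column component distribution exactly when, for all $i=1,\dots,n$,*

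$$
\pi_i>0,\qquad \pi_i\mathbb E[T_i^2]=1,\qquad \pi_i\mathbb E[T_i^3]=u_i,\qquad \pi_i\mathbb E[T_i^4]=w_i .
$$

*(b) Some column component distribution matches them exactly when*

$$
d_1,\dots,d_n>0\qquad\text{and}\qquad\sum_{i=1}^n\frac1{d_i}\le1, \tag{1}
$$

*and each one that does has $\Pr(X\ne\mu)\ge\sum_i1/d_i$.*

*(c) Under (1), put $a_i=\frac12\big(u_i+\sqrt{u_i^2+4d_i}\big)$ and $b_i=a_i-u_i$. The targets are matched, with equality in the bound of (b), by the law*

$$
\Pr(X=\mu+a_iL_i)=\frac{b_i}{d_i(a_i+b_i)},\qquad
\Pr(X=\mu-b_iL_i)=\frac{a_i}{d_i(a_i+b_i)},\qquad
\Pr(X=\mu)=1-\sum_i\frac1{d_i}.
$$

*Proof.* The mean is always $\mu$. Since at most one $\xi_i$ is nonzero,

$$
(X-\mu)(X-\mu)^\top=L\operatorname{diag}(\xi^{\circ2})L^\top,\qquad (X-\mu)^{\circ k}=L^{\circ k}\xi^{\circ k}.
$$

Taking expectations and inverting $L$, $L^{\circ3}$, and $L^{\circ4}$ shows that matching is equivalent to

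$$
\mathbb E[\xi_i^2]=1,\qquad \mathbb E[\xi_i^3]=u_i,\qquad \mathbb E[\xi_i^4]=w_i\qquad(i=1,\dots,n). \tag{2}
$$

The first equation forces $\pi_i>0$, so this is part (a).

Suppose that (2) holds, and let $Y_i=\xi_i(\xi_i-u_i)$. Then $\mathbb E[Y_i]=1$ and $\mathbb E[Y_i^2]=w_i-2u_i^2+u_i^2=d_i$, so the Cauchy–Schwarz inequality gives

$$
1=\big(\mathbb E[Y_i\mathbf 1_{\{\xi_i\ne0\}}]\big)^2\le d_i\Pr(\xi_i\ne0). \tag{3}
$$

Hence $d_i>0$. The events $\{\xi_i\ne0\}$ partition $\{X\ne\mu\}$, so $\sum_i1/d_i\le\Pr(X\ne\mu)\le1$.

Conversely, suppose that (1) holds. The numbers $a_i$ and $-b_i$ are the roots of $t^2=u_it+d_i$, and $a_i,b_i>0$ because $d_i>0$. Take $\pi_i=1/d_i$ and $\pi_0=1-\sum_i1/d_i$, and let $T_i$ have the mean zero law on these two roots. This is the distribution in (c), and it satisfies

$$
\xi_i^2=u_i\xi_i+d_i\mathbf 1_{\{C=i\}}.
$$

Multiplying by $1$, $\xi_i$, and $\xi_i^2$ in turn and taking expectations gives $\mathbb E[\xi_i^2]=1$, $\mathbb E[\xi_i^3]=u_i$, and $\mathbb E[\xi_i^4]=u_i^2+d_i=w_i$, which is (2). This completes (b) and proves (c). ∎

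For $n=1$, the necessity of (1) is Pearson's inequality, which is thus an output of the proof. Following Contreras (2026), a factor is called *feasible* if it satisfies the nonsingularity assumptions of Theorem 1 and condition (1).

*Remark 1.* The law in (c) is the only matching column component distribution that attains the bound in (b). Attainment forces equality in (3) for every $i$, so $\Pr(\xi_i\ne0)=1/d_i$ and $Y_i$ is almost surely constant on that event. Since $\mathbb E[Y_i]=1$, the constant is $d_i$. The nonzero values of $\xi_i$ are therefore $a_i$ and $-b_i$, and $\mathbb E[\xi_i]=0$ determines their probabilities.

## 4. The case of two assets

Let $n=2$. Dividing row $j$ of $L$ by $\sigma_j=\sqrt{\Sigma_{jj}}$ and $m_{kj}$ by $\sigma_j^k$ does not alter the equations for $u$ and $w$. We therefore assume unit variances and correlation $r\in(-1,1)$, so that $m_3=S$ is the vector of skewnesses and $m_4=(K_1,K_2)^\top$ that of kurtoses.

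### 4.1. Matrix representation

The rows $(x_j,y_j)$ of a factor are unit vectors. For a factor $L$ and a number $z>0$, define

$$
M=L\begin{pmatrix}z&0\\0&-1/z\end{pmatrix}L^\top,\qquad v(z)=\begin{pmatrix}1+z^2\\1+z^{-2}\end{pmatrix}.
$$

**Lemma 2.** *(i) The matrix $L^{\circ3}$ is nonsingular. Nonsingularity of $L^{\circ4}$ is equivalent to $x_1^2\ne x_2^2$, and also to $M_{11}\ne M_{22}$.*

*(ii) The $j$th entry of $L^{\circ4}v(z)$ is $1+M_{jj}^2$.*

*(iii) As $L$ and $z$ vary, $M$ ranges over all real symmetric $2\times2$ matrices of determinant $r^2-1$.*

*Proof.* We have $\det L^{\circ k}=(x_1y_2)^k-(x_2y_1)^k$. This is nonzero for $k=1$ and hence for $k=3$. For $k=4$ it vanishes exactly when $x_1^2y_2^2-x_2^2y_1^2=x_1^2-x_2^2$ does. Since $M_{jj}=zx_j^2-y_j^2/z=(z+1/z)x_j^2-1/z$, part (i) follows. Part (ii) is the identity

$$
(1+z^2)x_j^4+(1+z^{-2})y_j^4=(x_j^2+y_j^2)^2+(zx_j^2-y_j^2/z)^2 .
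$$

For (iii), every $M$ has determinant $-\det\Sigma=r^2-1$. Conversely, if a symmetric $M$ has this determinant, then $\Sigma^{-1/2}M\Sigma^{-1/2}$ is symmetric with determinant $-1$. It therefore equals $Q\operatorname{diag}(z,-1/z)Q^\top$ for some orthogonal $Q$ and $z>0$, and we take $L=\Sigma^{1/2}Q$. ∎

The lemma lets us choose $M$ first and recover the factor afterwards.

**Proposition 3.** *Let $F>0$. There is a factor with $L^{\circ4}$ nonsingular, $w_1,w_2>0$, and $1/w_1+1/w_2=F$ if and only if there are real numbers $\alpha_1\ne\alpha_2$ with*

$$
\alpha_j^2=FK_j-1\quad(j=1,2),\qquad \alpha_1\alpha_2\ge r^2-1. \tag{4}
$$

*Given such numbers, the factor can be chosen with $w=v(z)/F$ and $M_{jj}=\alpha_j$ for some $z>0$.*

*Proof.* Given the factor, $z=\sqrt{w_1/w_2}$ satisfies $v(z)=Fw$. By Lemma 2, the numbers $\alpha_j=M_{jj}$ are distinct, $1+\alpha_j^2=FK_j$, and $\alpha_1\alpha_2\ge\det M=r^2-1$.

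Given the numbers, let $M$ be the symmetric matrix with diagonal $(\alpha_1,\alpha_2)$ and off diagonal entry $\sqrt{\alpha_1\alpha_2+1-r^2}$. Lemma 2(iii) supplies $L$ and $z$, part (i) makes $L^{\circ4}$ nonsingular, and part (ii) gives $w=v(z)/F$. The reciprocals of the entries of $v(z)$ add up to one, so $1/w_1+1/w_2=F$. ∎

### 4.2. Zero skewness

The original statements are phrased in terms of the factors

$$
L(\tau)=\begin{pmatrix}\cos(\tau+\delta)&\sin(\tau+\delta)\\ \cos\tau&\sin\tau\end{pmatrix},\qquad \delta=\arccos r .
$$

The rows of any factor have angles differing by $\pm\delta$, and negating the second column reverses this sign. After that change, if needed, the factor is some $L(\tau)$. The change affects neither $w$ nor $d$.

**Theorem 4** (Contreras, 2026, Theorem 7). *Suppose that $n=2$, $|r|<1$, and $S=0$. There is a feasible factor exactly when $K_1,K_2\ge1$ and they are not both equal to one. In that case the following hold.*

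*(a) When $K_1<K_2$, there is a feasible $L(\tau)$ with $d_1=K_1/\cos^2(\tau+\delta)$, $d_2=K_1/\sin^2(\tau+\delta)$, and $1/d_1+1/d_2=1/K_1$.*

*(b) When $K_1=K_2=K$ and $0<\kappa\le\min\{1-r^2,K-1\}$, there is a feasible $L(\tau)$ with $d_1,d_2\ge K/(1+\kappa)$ and $1/d_1+1/d_2=(1+\kappa)/K$.*

Each part is a substitution in (4), with $\alpha=(0,\sqrt{K_2/K_1-1})$ in (a) and $\alpha=(\sqrt\kappa,-\sqrt\kappa)$ in (b). The rotation is then a matrix of eigenvectors of $\Sigma^{-1/2}M\Sigma^{-1/2}$. For the example in the introduction, $\alpha=(0,3/2)$ gives the matrix displayed there, with $z=2$ and $d=(5,5/4)$.

Because Proposition 3 is an equivalence, it also shows that the range of $\kappa$ cannot be enlarged.

**Corollary 1.** *Let $n=2$, $|r|<1$, $S=0$, and $K_1,K_2\ge1$. Over all feasible factors, $1/d_1+1/d_2$ takes exactly the values in $[1/\min\{K_1,K_2\},\,1]$ if $K_1\ne K_2$, and exactly those in $\big(1/K,\ \min\{1,(2-r^2)/K\}\big]$ if $K_1=K_2=K$.*

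### 4.3. Equal kurtoses and arbitrary skewness

When the kurtoses agree, choosing $z$ so that $M$ has zero trace gives a solution of the fourth moment equations that is continuous in $\tau$. This remains true at the angle $\tau_0=(\pi-\delta)/2$, where those equations are singular.

**Theorem 5** (Contreras, 2026, Theorem 10). *Suppose that $n=2$, $|r|<1$, and $K_1=K_2=K$, and put $\gamma_\pm=(S_1\pm S_2)/(1\pm r)$. Assume that $K$ exceeds both $\gamma_-^2$ and $\gamma_+^2$ and that*

$$
\frac{1-r}{2(K-\gamma_-^2)}+\frac{1+r}{2(K-\gamma_+^2)}<1 .
$$

*Then $L(\tau)$ is feasible throughout a punctured neighbourhood of $\tau_0$.*

## 5. Conclusion

For a factor with nonsingular entrywise third and fourth powers, the quadratic $\xi_i(\xi_i-u_i)$ accounts for the whole feasibility theorem. Its first two moments give the probability required by column $i$, and making it constant on that column gives the scenarios. For two assets with zero skewness, the search for a rotation reduces to choosing the diagonal of one symmetric matrix. The existence of feasible rotations for more assets, or for general skewed targets, is not addressed here.

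## Appendix A. Proofs

### A.1. Zero skewness

Here $u=0$ and $d=w$, and $L^{\circ3}$ is always nonsingular. By Proposition 3, a feasible factor with $1/d_1+1/d_2=F$ exists exactly when $0<F\le1$ and (4) has a solution with $\alpha_1\ne\alpha_2$.

*Proof of Theorem 4.* A feasible factor gives $K_j=(1+\alpha_j^2)/F\ge1+\alpha_j^2$. The $\alpha_j$ are distinct and so are not both zero, which proves necessity.

For (a), take $F=1/K_1$, $\alpha_1=0$, and $\alpha_2=\sqrt{K_2/K_1-1}$. In the resulting factor, $M_{11}=0$ reads $y_1^2=z^2x_1^2$. Together with $x_1^2+y_1^2=1$, this gives $v(z)=(1/x_1^2,1/y_1^2)^\top$. Hence $d=(K_1/x_1^2,K_1/y_1^2)^\top$, which is the stated formula once the factor is written as $L(\tau)$. Exchanging the assets gives existence when $K_1>K_2$.

For (b), take $F=(1+\kappa)/K\le1$ and $\alpha_1=-\alpha_2=\sqrt\kappa$, so that $\alpha_1\alpha_2=-\kappa\ge r^2-1$. Both entries of $v(z)$ exceed one, so $d_i\ge1/F$. An admissible $\kappa$ exists whenever $K>1$, which completes the proof of sufficiency. ∎

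*Proof of Corollary 1.* Condition (4) requires $F\ge1/\min\{K_1,K_2\}$. If $K_1\ne K_2$, this is also enough, since the nonnegative square roots of $FK_j-1$ are distinct and have a nonnegative product. If $K_1=K_2=K$, distinct roots must be opposite and nonzero, and the condition becomes $0<FK-1\le1-r^2$. Imposing $F\le1$ gives the two intervals. ∎

### A.2. Equal kurtoses

*Proof of Theorem 5.* For $L=L(\tau)$, choose $z=\|L_2\|/\|L_1\|$. Then $\operatorname{tr}M=z\|L_1\|^2-\|L_2\|^2/z=0$, so $M_{11}^2=M_{22}^2$. By Lemma 2(ii),

$$
\widetilde w(\tau)=\frac{K\,v(z)}{1+M_{11}^2}
$$

solves $L^{\circ4}\widetilde w=(K,K)^\top$. This vector is continuous in $\tau$, and so is $u(\tau)$ by Lemma 2(i).

Put $\ell_\pm=\sqrt{(1\pm r)/2}$. The columns of $L(\tau_0)$ are $\ell_-(-1,1)^\top$ and $\ell_+(1,1)^\top$. At this angle $x_1^2=x_2^2$, so the diagonal entries of $M$ are equal as well as opposite, and both vanish. Since $z=\ell_+/\ell_-$, we obtain $\widetilde w(\tau_0)=(K/\ell_-^2,\,K/\ell_+^2)^\top$. Subtracting and adding the two equations $L^{\circ3}u=S$ gives $u(\tau_0)=(-\gamma_-/\ell_-,\,\gamma_+/\ell_+)^\top$. Therefore

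$$
\widetilde w(\tau_0)-u(\tau_0)^{\circ2}=\left(\frac{K-\gamma_-^2}{\ell_-^2},\ \frac{K-\gamma_+^2}{\ell_+^2}\right)^{\!\top}.
$$

By hypothesis this vector satisfies (1) with strict inequalities, and by continuity so does $\widetilde w(\tau)-u(\tau)^{\circ2}$ near $\tau_0$. Finally, $x_1^2-x_2^2=-\sin\delta\,\sin(2\tau+\delta)$ is nonzero for $0<|\tau-\tau_0|<\pi/2$. At those angles $L^{\circ4}$ is nonsingular and $w=\widetilde w$, so $L(\tau)$ is feasible for all $\tau\ne\tau_0$ close enough to $\tau_0$. ∎
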